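\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\title[A short proof for the multilevel correction method]{A short error analysis of the multilevel correction method for linear-quadratic elliptic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:}\hspace*{10pt} Gong, Xie and Yan proved that their multilevel correction method solves a box-constrained linear-quadratic elliptic control problem on a convex polygon or polyhedron with second order accuracy in $L^2$, provided that the coarsest mesh size $H$ and the refinement factor $\beta$ satisfy $CH\beta^2<1$. We give a short proof of this theorem from two facts. The small problem solved in a correction step reproduces the fine-mesh state and adjoint state of the previous control, up to the multigrid error, and Galerkin solution operators increase with the subspace. The proof needs only the weaker condition $CH^2\beta^2<1$. For a semilinear state equation we obtain the same order under a second order sufficient condition, assuming in addition that the iterates stay near the reference solution and that the computed states are uniformly bounded.

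{\bf Keywords:}\hspace*{10pt} Optimal control, elliptic equation, control constraints, variational discretization, multilevel correction method

\section{Introduction}

Finite element discretization turns an optimal control problem for a partial differential equation \cite{Lions} into a large optimization problem, whose optimality system is nonlinear as soon as the control is constrained. One would like to solve it at the cost of a few linear boundary value problems. Multigrid approaches to this goal are surveyed in \cite{BS}.

Gong, Xie and Yan \cite{GXY} adapted to this setting the multilevel correction scheme of Lin and Xie \cite{LX} for eigenvalue problems; an adaptive version followed in \cite{GXY2}. On each new mesh, one computes the state and the adjoint state of the current control by multigrid, adds these two functions to a fixed coarse space $V_H$, and solves the control problem in the resulting small space. Their main theorem \cite[Theorem 3.5]{GXY} concerns the linear-quadratic problem on a convex domain. It bounds the $L^2$ errors of control, state and adjoint state by $Ch_n^2$ if $CH\beta^2<1$, where $h_n$ is the finest mesh size and $\beta$ is the refinement factor. Their proof, the only one we know, first shows that the two added functions are $H^1$-close to the unknown discrete optimal state and adjoint state. It then compares the optimality systems through two auxiliary Galerkin solutions, and estimates each of them by C\'ea's lemma and a duality argument in the small space. The a priori estimate of Hinze \cite{Hinze} is a further input.

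The purpose of this paper is to give a simpler proof. We never estimate how well the added functions approximate the optimum. Instead we compare the small problem with the fine problem at the \emph{previous control}, where they agree by construction, up to the multigrid error. Away from that control they separate with slope $O(H^2)$, because both solution operators lie between the coarse one and the exact one. A single comparison of variational inequalities then yields both the estimate for a correction step and Hinze's estimate. The only finite element result quoted is the textbook $L^2$ estimate for the Poisson equation. As a by-product, the contraction factor $CH$ of \cite{GXY} improves to $CH^2$.

The ingredients have precedents. The comparison of variational inequalities is the standard one of \cite{Hinze}, also used in \cite{GXY}; see \cite{GKVW} for quasi-best approximation in general Galerkin spaces. Matching a cheap model to first order at the current iterate is the principle of MG/OPT \cite{Nash}, and doing so by adding the current state and adjoint state to the space is familiar from reduced basis optimization \cite{KMOSV}. Coarse approximation of the reduced Hessian underlies the multigrid methods of \cite{Hackbusch,DD}. For eigenvalue problems, a rate of second order in $H$ was proved for the augmented subspace method by Dang, Wang, Xie and Zhou \cite{DWXZ}. Our contribution is the resulting analysis of the algorithm of \cite{GXY}, which we leave unchanged.

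Section 2 states the control problem and compares its Galerkin approximations. Section 3 recalls the algorithm and completes the proof of the main theorem. Section 4, which is not needed for that proof, gives a local version for semilinear equations. We close with some remarks.

\section{Finite element approximation of the optimal control problem}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex polygon or polyhedron. We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and $\|\cdot\|$ for its norm and the induced operator norm. Put $a(v,w)=(\nabla v,\nabla w)$ and $\|v\|_a=a(v,v)^{1/2}$. Given $f,y_d\in L^2(\Omega)$ and $\alpha>0$, consider
\begin{equation}\label{ocp}
\min_{u\in U_{ad}}\ \frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2
\quad\text{subject to}\quad -\Delta y=f+u,\quad y\in H_0^1(\Omega).
\end{equation}
Here $U_{ad}\subset L^2(\Omega)$ is nonempty, closed and convex, which includes the box constraints of \cite{GXY}.

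For a closed subspace $W\subset H_0^1(\Omega)$ and $g\in L^2(\Omega)$, define $S_Wg\in W$ by
\[
a(S_Wg,w)=(g,w)\qquad\forall w\in W.
\]
The operator $S_W$ is symmetric on $L^2(\Omega)$, since $(S_Wg,g')=a(S_Wg,S_Wg')$. Friedrichs' inequality gives
\begin{equation}\label{bound}
\|S_Wg\|+\|S_Wg\|_a\le C\|g\|
\end{equation}
with $C$ independent of $W$. We write $S$ for $S_{H_0^1(\Omega)}$. If $V_h\subset H_0^1(\Omega)$ is the space of continuous piecewise linear functions on a shape-regular mesh of size $h$, the standard estimate for the Poisson equation \cite{Brenner} reads
\begin{equation}\label{fem}
\|S-S_{V_h}\|\le Ch^2.
\end{equation}

The state and the adjoint state in $W$ of a control $v$ are
\[
Y_W(v)=S_W(f+v),\qquad P_W(v)=S_W(Y_W(v)-y_d).
\]
The \emph{control problem in $W$} is \eqref{ocp} with the state equation replaced by $y=Y_W(u)$. As in \cite{Hinze,GXY}, the control is not discretized. The problem is strongly convex, and its unique solution $u_W\in U_{ad}$ is characterized by
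\begin{equation}\label{vi}
(\alpha u_W+P_W(u_W),v-u_W)\ge0\qquad\forall v\in U_{ad}.
\end{equation}
Set $z_W=(u_W,Y_W(u_W),P_W(u_W))$. The norm of a triple is the sum of the $L^2$ norms of its components. The choice $W=H_0^1(\Omega)$ gives the exact solution $z=(u,y,p)$.

\begin{Lemma}\label{order}
Let $V_H\subset W\subset V\subset H_0^1(\Omega)$ be closed subspaces, where $V_H$ is a finite element space of mesh size $H$. Then $D=S_V-S_W$ satisfies
\begin{equation}\label{D}
\|D\|\le CH^2,\qquad \|Dg\|\le CH\|S_Vg-w\|_a\quad\forall g\in L^2(\Omega),\ w\in W.
\end{equation}
\end{Lemma}

\begin{proof}
Since $S_Wg$ is the $a$-orthogonal projection of $S_Vg$ onto $W$,
\begin{equation}\label{pyth}
(Dg,g)=\|S_Vg\|_a^2-\|S_Wg\|_a^2=\min_{w\in W}\|S_Vg-w\|_a^2\ge0.
\end{equation}
This holds for every nested pair, so $S_{V_H}\le S_W\le S_V\le S$ as quadratic forms. Hence $0\le D\le S-S_{V_H}$, and \eqref{fem} gives the first bound. The second follows from \eqref{pyth} and the inequality $\|Dg\|^2\le\|D\|(Dg,g)$, valid for every symmetric $D\ge0$.
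\end{proof}

The next lemma compares two optimal solutions by means of the defect at an arbitrary control.

\begin{Lemma}\label{compare}
Let $V,W\subset H_0^1(\Omega)$ be closed subspaces, $D=S_V-S_W$, and
\[
\delta(v)=\|D(f+v)\|+\|D(Y_V(v)-y_d)\|.
\]
Then, with $C$ depending only on $\Omega$ and $\alpha$,
\begin{equation}\label{cmp}
\|z_V-z_W\|\le C\big(\delta(v)+\|D\|\,\|u_V-v\|\big)\qquad\forall v\in L^2(\Omega).
\end{equation}
\end{Lemma}

\begin{proof}
The differences
\[
Y_V(v)-Y_W(v)=D(f+v),\qquad P_V(v)-P_W(v)=D(Y_V(v)-y_d)+S_WD(f+v)
\]
have norm at most $C\delta(v)$. Put $e=u_V-u_W$. Test \eqref{vi} for each space with the optimal control of the other, add, and use $P_W(u_W)=P_W(u_V)-S_W^2e$:
\[
\alpha\|e\|^2\le(P_W(u_W)-P_V(u_V),e)=(P_W(u_V)-P_V(u_V),e)-\|S_We\|^2\le C\delta(u_V)\|e\|.
\]
So $\|e\|\le C\delta(u_V)$. The maps $Y_W$ and $P_W$ are Lipschitz by \eqref{bound}, whence $\|z_V-z_W\|\le C\delta(u_V)$. Finally, $\delta$ is Lipschitz with constant $(1+\|S_V\|)\|D\|$.
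\end{proof}

Taking $V=H_0^1(\Omega)$, $W=V_h$ and $v=u$, and using \eqref{fem}, we recover Hinze's estimate
\begin{equation}\label{apriori}
\|z-z_{V_h}\|\le Ch^2.
\end{equation}

\section{Multilevel correction method for the linear-quadratic problem}

Let $V_H\subset V_{h_1}\subset\dots\subset V_{h_n}$ be the finite element spaces on nested, uniformly shape-regular meshes with refinement factor $\beta\ge2$. Of the relation $h_{k+1}\approx h_k/\beta$ we use only
\begin{equation}\label{mesh}
h_{k+1}\le h_k\le c_0\beta h_{k+1}.
\end{equation}
Fix a tolerance constant $c_1\ge0$. From now on $C$ may depend on the data, the shape regularity, $c_0$ and $c_1$, but not on the mesh sizes, $\beta$, $k$ or $n$. The two algorithms below are Algorithms 3.1 and 3.4 of \cite{GXY}.

\begin{Algorithm}\label{step}
One correction step. Given $z_k=(u_k,y_k,p_k)$, put $V=V_{h_{k+1}}$.
\begin{enumerate}
\item Let $y^*=S_V(f+u_k)$. Compute by multigrid $\hat y\in V$ with $\|\hat y-y^*\|_a\le c_1h_k^2$.
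\item Let $p^*=S_V(\hat y-y_d)$. Compute by multigrid $\hat p\in V$ with $\|\hat p-p^*\|_a\le c_1h_k^2$.
\item Solve the control problem in $W=V_H+\operatorname{span}\{\hat y,\hat p\}$ and return $z_{k+1}=z_W$.
\end{enumerate}
\end{Algorithm}

Let $\bar z_k=(\bar u_k,\bar y_k,\bar p_k)$ be the solution of the control problem in $V_{h_k}$, and put $\eta_k=\|\bar z_k-z_k\|$. The following estimate sharpens \cite[Theorem 3.3]{GXY}, where $\eta_k$ carries the factor $H$.

\begin{Theorem}\label{onestep}
The output of Algorithm \ref{step} satisfies
\begin{equation}\label{rec}
\eta_{k+1}\le C(H^2\eta_k+Hh_k^2).
\end{equation}
\end{Theorem}

\begin{proof}
We apply Lemma \ref{compare} at $v=u_k$, for which $Y_V(u_k)=y^*$. The functions
\[
S_V(f+u_k)-\hat y=y^*-\hat y,\qquad S_V(y^*-y_d)-\hat p=S_V(y^*-\hat y)+(p^*-\hat p)
\]
involve only multigrid errors, so their energy norms are at most $Ch_k^2$. As $\hat y,\hat p\in W$, Lemma \ref{order} gives $\delta(u_k)\le CHh_k^2$ and $\|D\|\le CH^2$. Thus \eqref{cmp} becomes
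\[
\eta_{k+1}\le C\big(Hh_k^2+H^2\|\bar u_{k+1}-u_k\|\big).
\]
It remains to note that $\|\bar u_{k+1}-u_k\|\le Ch_k^2+\eta_k$ by \eqref{apriori}, and that $H\le\operatorname{diam}\Omega$.
\end{proof}

\begin{Algorithm}\label{multi}
The multilevel correction method. Solve the control problem in $V_{h_1}$ to obtain $z_1=\bar z_1$. For $k=1,\dots,n-1$, compute $z_{k+1}$ from $z_k$ by Algorithm \ref{step}.
\end{Algorithm}

We can now prove the main theorem.

\begin{Theorem}\label{main}
There is a constant $C_*$, independent of the mesh sizes, $\beta$ and $n$, with the following property. If $q:=C_*H^2\beta^2<1$, then the output of Algorithm \ref{multi} satisfies
\begin{align}
\|\bar u_n-u_n\|+\|\bar y_n-y_n\|+\|\bar p_n-p_n\|&\le\frac{C_*H\beta^2}{1-q}\,h_n^2,\label{main1}\\
\|u-u_n\|+\|y-y_n\|+\|p-p_n\|&\le\Big(C+\frac{C_*H\beta^2}{1-q}\Big)h_n^2.\label{main2}
\end{align}
\end{Theorem}

\begin{proof}
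Put $t_k=\eta_k/h_k^2$. Then $t_1=0$, and \eqref{rec} and \eqref{mesh} give $t_{k+1}\le qt_k+C_*H\beta^2$ for a suitable $C_*$. By induction $t_k\le C_*H\beta^2/(1-q)$, which is \eqref{main1}. Adding \eqref{apriori} gives \eqref{main2}.
\end{proof}

Theorem \ref{main} contains \cite[Theorem 3.5]{GXY}. Indeed, let $C'=C_*\max\{1,\operatorname{diam}\Omega\}$. If $C'H\beta^2<1$, then $q<1$, and the factor in \eqref{main1} is at most $C'H\beta^2/(1-C'H\beta^2)$, which is the bound obtained there.

\begin{Remark}
With exact linear solves, $\delta(u_k)=0$. The reduced cost functionals in $V$ and in $W$ then have the same gradient at $u_k$, and their Hessians $\alpha I+S_V^2$ and $\alpha I+S_W^2$ differ by $O(H^2)$. A correction step is therefore a constrained quasi-Newton step for the fine problem. The second bound in \eqref{D}, which is of Aubin--Nitsche type, is needed only to account for the multigrid error.
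\end{Remark}

\section{Application to a semilinear state equation}

We now replace the state equation in \eqref{ocp} by $-\Delta y+\phi(x,y)=f+u$, and suppress the argument $x$. The function $\phi$ is measurable in $x$ and $C^2$ in $y$, with $\phi(\cdot,0)\in L^2(\Omega)$ and $\phi'\ge0$. On each set $\Omega\times[-M,M]$ we assume that $\phi'$ and $\phi''$ are bounded and that $\phi''$ is Lipschitz in $y$, uniformly in $x$. Put
\[
F_1(u,y,p)=f+u-\phi(y),\qquad F_2(u,y,p)=y-y_d-\phi'(y)p.
\]
The first order optimality system for $z_W=(u_W,y_W,p_W)\in U_{ad}\times W\times W$ is
\begin{equation}\label{kkt}
y_W=S_WF_1(z_W),\quad p_W=S_WF_2(z_W),\quad(\alpha u_W+p_W,v-u_W)\ge0\quad\forall v\in U_{ad}.
\end{equation}
Fix a solution $z=(u,y,p)$ for $W=H_0^1(\Omega)$, with the state understood as usual in $H_0^1(\Omega)\cap L^\infty(\Omega)$ \cite{ACT}, and write $g_i=F_i(z)$.

On a convex domain, $S$ is bounded from $L^2(\Omega)$ to $H^2(\Omega)\subset L^\infty(\Omega)$ \cite{Grisvard}. Hence $p$ and $m=1-\phi''(y)p$ are bounded. Let $A=(-\Delta+\phi'(y))^{-1}$, with zero boundary values. This operator is symmetric and bounded on $L^2(\Omega)$. Since $Ag=S(g-\phi'(y)Ag)$, it is also bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$, and by duality
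\begin{equation}\label{L1}
\|Ag\|\le C\|g\|_{L^1(\Omega)}\qquad\forall g\in L^2(\Omega).
\end{equation}
We impose the second order condition of \cite[Assumption 4.1]{GXY}, written out explicitly.

\begin{Assumption}\label{ssc}
There is $\gamma>0$ such that $\alpha\|v\|^2+(mAv,Av)\ge\gamma\|v\|^2$ for all $v\in L^2(\Omega)$.
\end{Assumption}

Fix $M\ge\|y\|_{L^\infty(\Omega)}$. Constants may now also depend on $z$, $\gamma$ and $M$. We call a triple $z'=(u',y',p')$ \emph{$\epsilon$-close} if $\|z'-z\|\le\epsilon$ and $\|y'\|_{L^\infty(\Omega)}\le M$. In the manner of \cite{BRR}, we regard a discrete solution as a perturbed solution of the continuous system. No discrete Hessian is then needed.

\begin{Lemma}\label{local}
Under Assumption \ref{ssc} there is $\epsilon>0$ such that, if $H^2\le\epsilon$ and $W\supset V_H$, every $\epsilon$-close solution of \eqref{kkt} satisfies
\[
\|z-z_W\|\le C\big(\|(S-S_W)g_1\|+\|(S-S_W)g_2\|\big).
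\]
\end{Lemma}

\begin{proof}
Let $e=(e_u,e_y,e_p)=z_W-z$. Taylor's formula gives
\[
F_1(z_W)-g_1=e_u-\phi'(y)e_y+R_1,\qquad F_2(z_W)-g_2=me_y-\phi'(y)e_p+R_2,
\]
with $|R_i|\le C|e_y|(|e_y|+|e_p|)$ pointwise. Thus $\|R_i\|_{L^1(\Omega)}\le C\|e\|^2$. As $|e_y|\le2M$, we also have $\|F_i(z_W)-g_i\|\le C\|e\|$. By Lemma \ref{order}, the residuals $r_i=(S-S_W)F_i(z_W)$ therefore satisfy
\begin{equation}\label{res}
\|r_i\|\le\|(S-S_W)g_i\|+CH^2\|e\|.
\end{equation}
The identities $e_y+r_1=S(F_1(z_W)-g_1)$ and $e_p+r_2=S(F_2(z_W)-g_2)$ can be rewritten as
\[
e_y+r_1=A(e_u+R_1+\phi'(y)r_1),\qquad e_p+r_2=A(me_y+R_2+\phi'(y)r_2).
\]
With $\rho=\|r_1\|+\|r_2\|+\|e\|^2$, we deduce from \eqref{L1} that
\[
\|e_y-Ae_u\|+\|e_p-AmAe_u\|\le C\rho.
\]
Adding the two variational inequalities gives $\alpha\|e_u\|^2+(e_p,e_u)\le0$. By Assumption \ref{ssc},
\[
\gamma\|e_u\|^2\le(AmAe_u-e_p,e_u)\le C\rho\|e_u\|.
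\]
Hence $\|e\|\le C\rho\le C\sum_i\|(S-S_W)g_i\|+C\epsilon\|e\|$ by \eqref{res}. For small $\epsilon$ the last term is absorbed on the left.
\end{proof}

The semilinear method \cite[Algorithms 4.8 and 4.11]{GXY} is as follows.

\begin{Algorithm}\label{semi}
Run Algorithm \ref{multi}, taking a solution of \eqref{kkt} whenever a control problem is solved. In each correction step, define $y^*$ and $p^*$ by the linear problems $y^*=S_V\hat g_1$ and $p^*=S_V\hat g_2$, where
\[
\hat g_1=f+u_k-\phi(y_k),\qquad\hat g_2=\hat y-y_d-\phi'(\hat y)p^*.
\]
\end{Algorithm}

\begin{Theorem}\label{mainsemi}
Let Assumption \ref{ssc} hold, and let $\epsilon$ be as in Lemma \ref{local}. Suppose that the iterates $z_1,\dots,z_n$ of Algorithm \ref{semi} are $\epsilon$-close and that $\|\hat y\|_{L^\infty(\Omega)}\le M$ in every step. There is $C_*$, independent of the iterates, the mesh sizes, $\beta$ and $n$, such that $q:=C_*H^2\beta^2<1$ implies
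\[
\|z-z_n\|\le\frac{C(1+H\beta^2)}{1-q}\,h_n^2.
\]
The same bound holds for $\|\bar z_n-z_n\|$ if $\bar z_n$ is an $\epsilon$-close solution of \eqref{kkt} in $V_{h_n}$.
\end{Theorem}

\begin{proof}
We take $C_*\ge1/\epsilon$, so that Lemma \ref{local} applies. Together with \eqref{fem}, it gives $\|z-z_1\|\le Ch_1^2$ and $\|z-\bar z_n\|\le Ch_n^2$. It therefore suffices to prove the first assertion.

Consider one correction step, and put $\sigma=\|z-z_k\|+h_k^2$. Since $\phi$ is Lipschitz on $[-M,M]$, we have $\|\hat g_1-g_1\|\le C\sigma$, and so
\[
\|\hat y-y\|\le\|\hat y-y^*\|+\|S_V(\hat g_1-g_1)\|+\|(S_V-S)g_1\|\le C\sigma.
\]
Let $w=S_V(\hat g_2-g_2)=p^*-S_Vg_2$. Then $\hat g_2-g_2=b-\phi'(\hat y)w$, where
\[
b=\hat y-y-(\phi'(\hat y)-\phi'(y))p-\phi'(\hat y)(S_V-S)g_2,\qquad\|b\|\le C\sigma.
\]
As $\phi'\ge0$, we have $\|w\|_a^2=(\hat g_2-g_2,w)\le(b,w)$. Hence $\|w\|\le C\sigma$ and $\|\hat g_2-g_2\|\le C\sigma$.

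With $D=S_V-S_W$, split
\[
(S-S_W)g_i=(S-S_V)g_i+D(g_i-\hat g_i)+D\hat g_i.
\]
By \eqref{fem} and Lemma \ref{order}, the three terms have norms at most $Ch_{k+1}^2$, $CH^2\sigma$ and $CHh_k^2$. Lemma \ref{local} and \eqref{mesh} now show that $t_k=\|z-z_k\|/h_k^2$ satisfies $t_{k+1}\le qt_k+C(1+H\beta^2)$ for a suitable $C_*$. Since $t_1\le C$, induction completes the proof.
\end{proof}

\begin{Remark}
The closeness and boundedness hypotheses do not appear in the statement of \cite[Theorem 4.12]{GXY}. Restrictions of this kind are used tacitly in the proof of \cite[Theorem 4.10]{GXY}, on which that theorem rests: it applies local coercivity at the computed controls and bounds derivatives of $\phi$ at the computed states. Some choice of solution has to be made, because \eqref{kkt} need not be uniquely solvable. We do not prove that a particular optimization routine produces iterates satisfying these hypotheses. Theorem \ref{main} needs no such hypothesis.
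\end{Remark}

\section{Concluding remarks}

In the linear-quadratic case, the two parts of the correction space have separate roles. The added functions make the small problem agree with the fine one at the previous control, up to the multigrid error. The coarse space makes the defect grow with slope at most $CH^2$ away from that control. Apart from \eqref{fem}, Sections 2 and 3 use only the symmetry and coercivity of $a$, the nesting of the spaces, and the closedness and convexity of $U_{ad}$. Since the algorithm is unchanged, we refer to \cite[Theorem 3.6 and Section 5]{GXY} for its computational cost and for numerical examples.

\end{document}
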